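# A short proof of Roy's theorem on portfolio choice for survival

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent withdraws a fixed amount from her wealth in every period and divides the remainder, without borrowing or short sales, between a risk-less and a risky asset. The gross risk-less return is $r>1$. The risky returns are i.i.d., and their support is a compact interval of positive numbers with $r$ in its interior. Assuming also a continuous density, Roy (1995) characterized the maximum probability of meeting the withdrawal forever and the stationary policies that attain it. We give a short, self-contained proof of his entire theorem. Value iteration produces a solution of the optimality equation. Its continuity follows from inspecting its largest jump, and its strict monotonicity between the two critical wealth levels follows from inspecting one level set. The density assumption is not needed.

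*Keywords:* Survival; Ruin; Portfolio choice; Value iteration; Stationary policy

## 1. Introduction

An investor who must meet a recurring obligation may care more about the chance of default than about expected utility. Criteria of this kind go back to the 'safety first' rule of A.D. Roy (1952) and to the gambling theory of Dubins and Savage (1965). Majumdar and Radner (1991) studied survival under a constant withdrawal in continuous time, and Mitra and Roy (1993) studied it in discrete time for an agent who makes no portfolio decision.

S. Roy (1995) treated the discrete-time problem with portfolio choice. His main theorem says that the maximum survival probability rises continuously and strictly from zero to one between two explicit levels of wealth. It also identifies all stationary optimal policies, and shows that they call for bold play just above the lower level and cautious play just above the upper one.

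Roy's proof, the only one we know, has three long parts. The optimality equation and the existence of an optimal policy are obtained by pasting together $\varepsilon$-optimal policies chosen state by state. Continuity is obtained by a change of variables in the density, an induction over infinitely many intervals, and a separate argument at the upper critical level. Strict monotonicity is obtained by coupling two wealth processes over a long horizon, with the help of a lemma on their supports at all dates.

We replace the first part by value iteration, and each of the other two by an argument about a single period. No $\varepsilon$-optimal policies, selection theorems or multi-period couplings are needed. The proof works for any return distribution whose support is the interval specified in Assumption 1 below, even one with atoms. It also repairs the original argument for continuity at the upper critical level (see the remark after Proposition 2).

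Several ingredients are borrowed. Propositions 1 and 3 are the standard argument of negative dynamic programming, written out for this model (see Strauch, 1966; Schäl, 1975; Bertsekas and Shreve, 1978; and, for ruin problems, Schäl, 2004). That argument yields only upper semi-continuity of the value. Indeed, in the related finite-action model of Brázdil et al. (2013) the value can jump. Examining the atoms of greatest mass is a known way to prove that a perpetuity has a continuous distribution (see Grincevičius, 1974; Alsmeyer et al., 2009). A small bet across a jump is used by Wang et al. (2020) to prove continuity in the double-or-nothing gambler's problem. Proposition 2 combines these two devices.

The idea of letting a richer agent copy the risky holding of a poorer one comes from Roy's Proposition 7. We apply it for one period only, to a level set of the value function. Our last step, which reads off the optimal portfolios, follows his Proposition 8.

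Section 2 sets up the model, Section 3 states the theorem, and Section 4 proves it.

## 2. The model

Fix a withdrawal $c>0$. In period $t$ the agent has wealth $W_t$, withdraws $c$, and places a fraction $\alpha_t\in[0,1]$ of the remainder in the risky asset. With gross risky return $\rho_t$ and gross risk-less return $r$,

$$W_0=w,\qquad W_{t+1}=\big(\alpha_t\rho_t+(1-\alpha_t)r\big)(W_t-c). \tag{1}$$

**Assumption 1.** The returns $\rho_0,\rho_1,\dots$ are i.i.d., and the support of their distribution is $[a,b]$, where $0<a<r<b<\infty$ and $r>1$.

This is Roy's assumption without the requirement of a continuous density. We write $\rho$ for a generic return.

A *policy* $\pi$ specifies each $\alpha_t$ as a Borel function of the wealth levels up to date $t$ and the actions and returns before date $t$. It is *stationary* if $\alpha_t=f(W_t)$ for one Borel function $f:\mathbb R\to[0,1]$, and we then denote it by $f^{(\infty)}$. The survival probability and the value function are

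$$P(w,\pi)=\operatorname{Prob}\{W_t\ge c\text{ for all }t\ge0\},\qquad V(w)=\sup_\pi P(w,\pi). \tag{2}$$

These definitions make sense for all real $w$, and both quantities vanish for $w<c$. A policy $\pi$ is *optimal* if $P(w,\pi)=V(w)$ for every $w\ge 0$.

## 3. Main results

Four levels of wealth organize the problem:

$$A=\frac{cb}{b-1},\qquad B=\frac{cr}{r-1},\qquad G=c+\frac Ar,\qquad K=c+\frac Ba. \tag{3}$$

Wealth $A$ is just maintained by the best return, and wealth $B$ by the risk-less return. The risk-less return carries $G$ to $A$, and the worst return carries $K$ to $B$. For $w>c$, put

$$\lambda(w)=\frac{w-r(w-c)}{(b-r)(w-c)},\qquad \eta(w)=\frac{r(w-c)-B}{(r-a)(w-c)}. \tag{4}$$

With risky share $\lambda(w)$ the best outcome is $w$, and with risky share $\eta(w)$ the worst outcome is $B$.

The substance of the theorem is that $V$ has no jumps, and no flat pieces between $A$ and $B$. A largest jump cannot occur where the agent takes risk, since risk averages it with smaller jumps. Nor can it occur where she plays safe, since a slightly poorer agent could cross the jump with a tiny bet. A flat piece of length $\delta$ cannot occur because surplus wealth earns interest, which forces the same piece to have length at least $r\delta$.

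**Theorem 1** (Roy, 1995, with the density assumption removed). *Under Assumption 1 the following hold.*

(i) *$V$ is continuous and non-decreasing.*

(ii) *$V=0$ on $(-\infty,A]$, $V=1$ on $[B,\infty)$, and $0<V<1$ on $(A,B)$. On $[A,B]$, $V$ is strictly increasing.*

(iii) *For every $w$,*
$$V(w)=\max_{0\le x\le1}\mathrm E\,V\big((x\rho+(1-x)r)(w-c)\big). \tag{$*$}$$

(iv) *The set $\phi(w)$ of maximizers in $(*)$ defines an upper semi-continuous correspondence.*

(v) *A stationary optimal policy exists. For Borel $f$, the policy $f^{(\infty)}$ is optimal if and only if $f(w)\in\phi(w)$ for all $w\ge0$.*

(vi) *We have $A<G<B<K<\infty$, and:*

 (a) *If $w\le A$ or $w\ge K$, then $\phi(w)=[0,1]$.*

 (b) *If $A<w\le G$, then $\phi(w)=\{1\}$.*

 (c) *If $G<w<B$, then every $x\in\phi(w)$ satisfies $x>\lambda(w)>0$. On $[G,B]$, $\lambda$ decreases strictly from $\lambda(G)=1/b$ to $\lambda(B)=0$.*

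 (d) *If $B\le w<K$, then $\phi(w)=[0,\eta(w)]$. On $[B,K]$, $\eta$ increases continuously and strictly from $\eta(B)=0$ to $\eta(K)=1$.*

## 4. Proofs

We proceed in five steps.

1. Construct a monotone solution $v$ of $(*)$ (Proposition 1).
2. Show that $v$ is continuous (Proposition 2).
3. Show that $v=V$ and identify the stationary optimal policies (Proposition 3).
4. Determine the level sets of $V$ (Proposition 4).
5. Read off $\phi$ (Proposition 5).

Write next period's wealth as

$$Y(x,w)=(x\rho+(1-x)r)(w-c)=r(w-c)+x(w-c)(\rho-r), \tag{5}$$

and for bounded Borel $u$ put $Qu(x,w)=\mathrm E\,u(Y(x,w))$. Since $x\rho+(1-x)r\ge a>0$, the variable $Y(x,w)$ is strictly increasing in $w$ and has the sign of $w-c$. For $w\ge c$, its support is the interval with endpoints

$$m(x,w)=(r-x(r-a))(w-c),\qquad M(x,w)=(r+x(b-r))(w-c). \tag{6}$$

We shall often use the fact that a continuous function which is non-negative on the support of a random variable, and has expectation zero, vanishes on that support.

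**Proposition 1.** *Let $v_0(w)=\min\{1,\max\{0,w/c\}\}$ and $v_{n+1}(w)=\max_{0\le x\le 1}Qv_n(x,w)$. Then $v_n$ decreases to a non-decreasing, right-continuous function $v$, equal to $0$ on $(-\infty,c]$ and to $1$ on $[B,\infty)$, and*

$$v(w)=\max_{0\le x\le1}Qv(x,w)\quad\text{for all }w. \tag{7}$$

*Proof.* By induction, each $v_n$ is continuous and non-decreasing with values in $[0,1]$. Indeed, $Qv_n$ is then jointly continuous by bounded convergence, and the maximum is taken over a fixed compact set.

We have $v_1=0$ on $(-\infty,c]$ and $v_0=1$ on $[c,\infty)$, so $v_1\le v_0$. Hence $v_{n+1}\le v_n$ for all $n$. The limit $v$ is non-decreasing and upper semi-continuous, and therefore right-continuous. It vanishes on $(-\infty,c]$. Since $Y(0,B)=B$ and $v_0(B)=1$, induction gives $v_n(B)=1$, so $v=1$ on $[B,\infty)$.

Letting $n\to\infty$ in $v_{n+1}(w)\ge Qv_n(x,w)$ gives $v(w)\ge Qv(x,w)$ for every $x$. The sets $\{x\in[0,1]:Qv_n(x,w)\ge v(w)\}$ are non-empty, compact and decreasing in $n$. At a point $x$ common to all of them, $Qv(x,w)\ge v(w)$. □

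Let $\Gamma(w)$ be the set of maximizers in (7).

**Proposition 2.** *The function $v$ is continuous.*

*Proof.* Let $v^-(w)$ be the left limit of $v$ at $w$, and let $j=v-v^-$. Suppose that $j$ is not identically zero. The jumps sum to at most one, so $j$ has a maximum $J>0$, attained on a finite set $S$. Fix $w\in S$, and note that $w>c$. Letting $w'\uparrow w$ in $v(w')\ge Qv(x,w')$ gives

$$v^-(w)\ge \mathrm E\,v^-(Y(x,w))\quad\text{for every }x\in[0,1]. \tag{8}$$

First take $x\in\Gamma(w)$. Subtracting (8) from $v(w)=Qv(x,w)$ gives $J\le \mathrm E\,j(Y(x,w))$, so $Y(x,w)\in S$ almost surely. As $S$ is finite, the interval (6) must be a single point, which means that $x=0$. Thus $v(w)=v(z)$, where $z=r(w-c)$.

Now let $x\downarrow0$ in (8). When $\rho>r$, we have $Y(x,w)>z$, so $v^-(Y(x,w))\ge v(z)$. When $\rho\le r$, we have $Y(x,w)\uparrow z$, so $v^-(Y(x,w))\to v^-(z)\ge v(z)-J$, because $v^-$ is left-continuous. With $q=\operatorname{Prob}\{\rho\le r\}<1$, we obtain

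$$v^-(w)\ge v(z)-qJ=v(w)-qJ.$$

This says that $J\le qJ$, a contradiction. □

*Remark.* The point $B$ needs no special treatment here. The proof of Proposition 3 in Roy (1995) handles it by taking $w_n\uparrow B$, defining $R_n$ by $R_n(w_n-c)=B$, and using $R_n\downarrow a$. In fact $R_n\downarrow r$, so that argument gives only $V(B-)\ge\operatorname{Prob}\{\rho>r\}$.

**Proposition 3.** *We have $V=v$, and hence $\phi=\Gamma$. Parts* (i), (iii), (iv) *and* (v) *of Theorem 1 hold.*

*Proof.* Under any policy, $\rho_t$ is independent of $(\alpha_t,W_t)$. Hence, for bounded Borel $u$,

$$\mathrm E\,u(W_{t+1})=\mathrm E\,Qu(\alpha_t,W_t). \tag{9}$$

Since $v_0=1$ on $[c,\infty)$ and $Qv_k(x,\cdot)\le v_{k+1}$ for every $x$, it follows that

$$P(w,\pi)\le \mathrm E\,v_0(W_{n+1})\le \mathrm E\,v_1(W_n)\le\dots\le \mathrm E\,v_n(W_1).$$

Letting $n\to\infty$, we get

$$P(w,\pi)\le Qv(\alpha_0,w)\le v(w). \tag{10}$$

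Next, let $f$ be a Borel selection from $\Gamma$. Under $f^{(\infty)}$, (9) gives

$$v(w)=\mathrm E\,v(W_n)\le\operatorname{Prob}\{W_n\ge c\}.$$

Once wealth is below $c$, it is negative at all later dates. The events $\{W_n\ge c\}$ therefore decrease to the event of survival, and $v(w)\le P(w,f^{(\infty)})$.

Such a selection exists. By Proposition 2, $Qv$ is continuous, so $\Gamma$ has a closed graph. As its values lie in $[0,1]$, $\Gamma$ is upper semi-continuous. The function $f(w)=\max\Gamma(w)$ is then upper semi-continuous, and hence Borel.

Together with (10), this shows that $V=v$ and that every Borel selection is optimal. (There is no restriction on $f(w)$ for $w<0$, where $\Gamma(w)=[0,1]$.) Conversely, if $f^{(\infty)}$ is optimal, then equality holds in (10) with $\alpha_0=f(w)$, so $f(w)\in\Gamma(w)$ for all $w\ge0$. □

**Proposition 4.** *Part* (ii) *of Theorem 1 holds.*

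*Proof.* By continuity and monotonicity, $\{V=0\}=(-\infty,A']$ and $\{V=1\}=[B',\infty)$ for some $A',B'\in[c,B]$. For $w\ge c$,

$$QV(x,w)=0\iff M(x,w)\le A',\qquad QV(x,w)=1\iff m(x,w)\ge B'. \tag{11}$$

Maximize over $x$. For $w\ge c$, we find that $V(w)=0$ exactly when $b(w-c)\le A'$, and that $V(w)=1$ exactly when $r(w-c)\ge B'$. Hence $A'=c+A'/b$ and $B'=c+B'/r$. That is, $A'=A$ and $B'=B$.

Now fix $\ell\in(0,1)$. The level set $\{V=\ell\}$ is a compact interval $[w,w+\delta]$ with $w>c$, and it remains to show that $\delta=0$. Take $x\in\phi(w)$ and write $Y=Y(x,w)$. At wealth $w+\delta$, the share $x(w-c)/(w+\delta-c)$ puts the same amount in the risky asset, and by (5) it leads to wealth $Y+r\delta$. Therefore

$$\ell=V(w+\delta)\ge \mathrm E\,V(Y+r\delta)\ge \mathrm E\,V(Y)=\ell.$$

It follows that $V(y+r\delta)=V(y)$ for every $y$ in the support of $Y$. This support is an interval and $\mathrm E\,V(Y)=\ell$, so by the intermediate value theorem it contains a point $y$ with $V(y)=\ell$. Both $y$ and $y+r\delta$ then lie in $[w,w+\delta]$. Thus $r\delta\le\delta$, and $\delta=0$. □

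**Proposition 5.** *Part* (vi) *of Theorem 1 holds.*

*Proof.* Since $b>r>1$, we have $A<B$, and so

$$A=c+A/b<G<c+B/r=B<K.$$

The stated properties of $\lambda$ and $\eta$ follow from

$$(b-r)\lambda(w)=\frac{c}{w-c}-(r-1),\qquad (r-a)\eta(w)=r-\frac{B}{w-c},$$

together with $c/(G-c)=r-r/b$, $\;c/(B-c)=r-1$, $\;B/(B-c)=r$ and $B/(K-c)=a$.

(a), (d) If $w\le A$, the maximum in $(*)$ is zero, so every $x$ attains it. If $w\ge B$, the maximum is one. By (11), $x$ attains it exactly when $m(x,w)\ge B$, that is, when $x\le\eta(w)$. For $w\ge K$ we have $\eta(w)\ge1$, so every $x$ qualifies.

(b) Let $A<w\le G$, so that $r(w-c)\le A<b(w-c)$, and let $x<1$. Consider

$$V(Y(1,w))-V(Y(x,w))$$

as a continuous function of $\rho\in[a,b]$. For $\rho\le r$ both terms vanish. For $\rho>r$ it is non-negative, because $Y(1,w)>Y(x,w)$. By Proposition 4 it is positive whenever $\rho(w-c)\in(A,B)$, which is the case for some $\rho\in(r,b)$. Hence $QV(1,w)>QV(x,w)$, and $\phi(w)=\{1\}$.

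(c) Let $G<w<B$ and $0\le x\le\lambda(w)$. Then $M(x,w)\le w$, so $V\le V(w)$ on the support of $Y(x,w)$. By Proposition 4, the inequality is strict at the support point $r(w-c)<w$. Hence $QV(x,w)<V(w)$, and $x\notin\phi(w)$. □

Propositions 3, 4 and 5 together prove Theorem 1.

## References

G. Alsmeyer, A. Iksanov and U. Rösler, On distributional properties of perpetuities, J. Theoret. Probab. 22 (2009) 666–682.

D.P. Bertsekas and S.E. Shreve, Stochastic Optimal Control: The Discrete Time Case (Academic Press, New York, 1978).

T. Brázdil, T. Chen, V. Forejt, P. Novotný and A. Simaitis, Solvency Markov decision processes with interest, arXiv:1310.3119 (2013).

L.E. Dubins and L.J. Savage, How to Gamble If You Must (McGraw-Hill, New York, 1965).

A.K. Grincevičius, On the continuity of the distribution of a sum of dependent variables connected with independent walks on lines, Theory Probab. Appl. 19 (1974) 163–168.

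M. Majumdar and R. Radner, Linear models of economic survival under production uncertainty, Econ. Theory 1 (1991) 13–30.

T. Mitra and S. Roy, On some aspects of survival under production uncertainty, Econ. Theory 3 (1993) 397–411.

A.D. Roy, Safety first and the holding of assets, Econometrica 20 (1952) 431–449.

S. Roy, Theory of dynamic portfolio choice for survival under uncertainty, Math. Soc. Sci. 30 (1995) 171–194.

M. Schäl, Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal, Z. Wahrsch. Verw. Gebiete 32 (1975) 179–196.

M. Schäl, On discrete-time dynamic programming in insurance: exponential utility and minimizing the ruin probability, Scand. Actuar. J. (2004), no. 3, 189–210.

R.E. Strauch, Negative dynamic programming, Ann. Math. Statist. 37 (1966) 871–890.

B. Wang, S. Li, J. Li and S.O. Chan, The gambler's problem and beyond, International Conference on Learning Representations (2020), arXiv:2001.00102.
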